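# Gross substitution on boxes, matroid parquets, and identical consumers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study functions with finite domain in the integer lattice that keep the gross-substitutes property when restricted to any box (bGS-functions). This class contains the M♮-concave functions, but it allows one good to be exchanged for another at any rational rate. We show that the parquet of a concave-extensible bGS-function can nevertheless be refined into lattice copies of generalized matroid polytopes. Hence any number of consumers sharing such a utility have a competitive equilibrium for every feasible supply. If the utility is also integer-valued and its domain is a box, demand and equilibria can be computed from its values in polynomial time. We also show that concave-extensibility of a bGS-function can be tested on two goods at a time. Under gross substitution alone, both the equilibrium theorem and this test fail for three goods.

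## 1. Introduction

Kelso and Crawford [10] introduced the gross-substitutes (GS) property for markets with indivisible goods. On the Boolean cube, GS-functions are exactly the M♮-concave functions, also called polymatroidal or PM-functions [3,7]. With several units of each good, the GS property is weaker. One recovers the PM-functions by strengthening it, for instance with step-wise substitution [3] or the law of aggregate demand [14], or by pricing each unit separately [12]. Farooq and Shioura [5] reach the same class through a condition on the response of demand to changing quantity bounds.

Danilov, Koshevoy and Lang [3] called a function a bGS-function if its restriction to every box is GS. For polyhedral concave functions of real variables, this only serves to accommodate unbounded domains. They showed that discrete PM-functions are bGS, and that the converse fails for two goods. On the lattice, however, the box condition is strictly stronger than GS (Example 3). It says that goods remain substitutes when the consumer faces minimum purchases and rationing. We ask how much of discrete convexity follows from this condition.

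The general existence theorems for equilibria, due to Danilov, Koshevoy and Murota [4] and to Baldwin and Klemperer [1], require the directions in which demand changes to form a unimodular system. The same holds for the recent exchange theory of Lang and Yang [11]. Even a single bGS-function may violate this requirement, and two consumers with different bGS utilities may have no equilibrium. For identical consumers, existence is a question about integer decomposition of the cells of the parquet (see [18] for this point of view). Within our class, the answer is classical for polymatroids and for polygons.

We show that pseudo-concave bGS-functions with finite domain are locally matroidal. Their parquets can be refined into products of four kinds of pieces, each a generalized matroid in suitable lattice coordinates (Theorems 1 and 2). The coordinates change from piece to piece. This gives equilibria for identical consumers, with any number of goods. In Section 5 we show that the best change in two goods closes at least a fraction $4/n^2$ of the optimality gap, where $n$ is the number of goods. For integer-valued functions on a box, this extends polynomial-time maximization from PM-functions [16] to pseudo-concave bGS-functions.

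## 2. Discrete functions and links

Let $I$ be a set of $n\ge2$ goods, and let $e_i$ be the unit vectors. A *discrete function* is a map $f:\mathbb Z^I\to\mathbb R\cup\{-\infty\}$. **Throughout, its effective domain $\operatorname{dom}f$ is finite and non-empty.**

We use the terminology of [3]. The demand set $D_f(p)=\operatorname{Argmax}(f-p)$ at a linear price $p$ is an *affinity area* of $f$. The convex hulls of the affinity areas subdivide $\operatorname{co}(\operatorname{dom}f)$, and this subdivision is the *parquet* of $f$. The points of an affinity area that lie on a face of its hull again form an affinity area.

We write $\operatorname{co}f$ for the least concave majorant of $f$. The function $f$ is *pseudo-concave*, or concave-extensible, if it is the restriction of a concave function. A *coordinate plane* is a translate of the span of two unit vectors, and a *two-good section* of $f$ is its restriction to such a plane.

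A vector is *intolerant* if it has at most one positive and at most one negative coordinate. The *roots* are the vectors $\pm e_i$ and $e_i-e_j$. A polytope whose edges are parallel to roots is a *(generalized) polymatroid*. A *PM-function* is a pseudo-concave function whose parquet consists of polymatroids.

**Definition 1.** A discrete function $f$ is a *GS-function* if, for all $p$, $i$, $\varepsilon>0$ and $x\in D_f(p)$, there is $y\in D_f(p+\varepsilon e_i)$ with $y_j\ge x_j$ for all $j\ne i$. It is a *bGS-function* if its restriction to every box meeting $\operatorname{dom}f$ is a GS-function.

**Lemma 1.** *Suppose that for every affinity area $D$, every $x\in D$ and every $i$, some $y\in D$ minimizes the $i$th coordinate on $D$ and satisfies $y_j\ge x_j$ for $j\neq i$. Then $f$ is a GS-function.*

**Proof.** The function $t\mapsto\max_z\{f(z)-p(z)-tz_i\}$ has finitely many breakpoints. For $D=D_f(p)$, the point $y$ stays optimal from $t=0$ up to and including the next breakpoint. Apply the hypothesis again there, and repeat. □

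Let $[x,y]$ denote the smallest box containing $x$ and $y$.

**Definition 2.** Distinct points $x,y\in\operatorname{dom}f$ form a *link* of $f$ if, for some $p$, they are exactly the maximizers of $f-p$ on $[x,y]$.

If $x,y$ is a link and $d\ne0$ is an integer vector with $x+d\in[x,y]$, then

$$f(x+d)+f(y-d)\ge f(x)+f(y)\quad\Longrightarrow\quad d=y-x.\tag{1}$$

Indeed, the inequality makes both $x+d$ and $y-d$ maximizers.

**Proposition 1.** *The following assertions are equivalent:*

1. *$f$ is a bGS-function;*
2. *$y-x$ is intolerant for every link $x,y$ of $f$.*

*Moreover, they are preserved by adding a real-valued separable concave function to $f$.*

**Proof.** 1 ⇒ 2. Suppose that a link, with price $p$, has $x_i>y_i$ and $x_j>y_j$ for some $i\ne j$. After a small increase of $p_i$, the only maximizer on $[x,y]$ is $y$. The demand for $j$ has fallen, a contradiction.

2 ⇒ 1. A link of a restriction of $f$ to a box is a link of $f$. It therefore suffices to show that $f$ is GS.

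Let $x,z$ belong to an affinity area $D$, with $z_i<x_i$. The point $x$ is a vertex of $\operatorname{co}(D\cap[x,z])$, and the $i$th coordinate decreases along some edge leaving $x$. Let $y\neq x$ be the point of $D$ on this edge nearest to $x$. The points of $D$ on the edge form an affinity area of $f|_{[x,z]}$, and only $x$ and $y$ among them lie in $[x,y]$. Thus $x,y$ is a link. Since $y_i<x_i$, we get $y_j\ge x_j$ for $j\ne i$. Iterating, we obtain the hypothesis of Lemma 1.

Finally, let $x,y$ be a link of $f+\varphi$, where $\varphi(z)=\sum_i\varphi_i(z_i)$ is concave. Replace each $\varphi_i$ by an affine function agreeing with it at $x_i$ and $y_i$. This keeps the values at $x$ and $y$ and increases no value on $[x,y]$. Hence $x,y$ is a link of $f$. □

**Example 1.** Every submodular function of two goods on a rectangle is bGS. Indeed, if both coordinates of $y-x$ are positive, then $d=(y_1-x_1)e_1$ violates (1).

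**Example 2.** A vehicle carries $t$ units of a bulk good, numbered $0$, and a bundle $x$ of pallets of several kinds. Each pallet has integer volume $k\geq1$. Put $|x|=\sum_jx_j$ and

$$f(t,x)=g(x)+\psi(t+k|x|),\qquad 0\le t\le U,$$

where $g$ is a PM-function and $\psi:\mathbb R\to\mathbb R$ is concave. This function is pseudo-concave. To see that it is bGS, take a link $(s,x),(t,y)$ with $x\ne y$ and $|x|\le|y|$. We use the exchange properties of PM-functions [13].

If $|x|=|y|$, there are $j,l$ with $x_j<y_j$, $x_l>y_l$ and
$$g(x+e_j-e_l)+g(y-e_j+e_l)\ge g(x)+g(y).$$
Then (1) applies with $d=(0,e_j-e_l)$.

If $|x|<|y|$, there is $j$ with $x_j<y_j$ and $g(x+e_j)+g(y-e_j)\ge g(x)+g(y)$. Let $r$ be the point of $[0,k]$ nearest to $s-t$. Either $r=k$, or $0<k-r\le(t+k|y|)-(s+k|x|)$. By concavity of $\psi$, (1) applies with $d=(-r,e_j)$. In both cases $d$ is intolerant.

For $g=0$ on the unit cube, $U\ge k$ and $\psi(s)=\min(s,k)$, the parquet has edges $e_j$ and $e_j-ke_0$. For $k\ge2$ these belong to no unimodular system.

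**Example 3.** For positive integers $v_i$, consider the pseudo-concave function

$$u_v(x)=\min\Big\{\sum_i x_i/v_i,\ 1\Big\},\qquad 0\le x\le v.$$

The hyperplane $H=\{\sum_i x_i/v_i=1\}$ cuts the box into the two maximal cells of its parquet.

The condition of Lemma 1 holds on each face not contained in $H$. If coordinate $i$ is free on such a face, set it to zero; in the upper cell, also raise the other free coordinates to their bounds. On faces contained in $H$, the condition is clear at the vertices $v_ie_i$. So only the other integer points of these faces need checking.

Take $k+1$ goods, numbered from $0$, and $v=(1,k,\dots,k)$ with $k\ge2$. Each remaining point has $x_0=0$ and at least two positive coordinates, and we can empty any of these into another. Hence $u_v$ is GS.

At the price $p_i=1/(2v_i)$, the maximizers on the unit cube are $e_0$ and $(0,1,\dots,1)$. They form a link, so $u_v$ is not bGS. Thus the stability of GS under restriction to boxes, proved in [3, Corollary 2] by a polyhedral argument, does not extend to discrete functions.

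## 3. Tiles

**Definition 3.** A finite non-empty set $Q\subset\mathbb Z^I$ is a *tile* if

- (T1) every separable function, concave or not, agrees on $Q$ with an affine function;
- (T2) every edge of $\operatorname{co}Q$ is parallel to an intolerant vector.

By a face of $Q$ we mean the set of its points on a face of $\operatorname{co}Q$. Faces of tiles are tiles. By (T1), the maximizers on $Q$ of any separable function form a face. In particular, every point of $Q$ is a vertex.

**Lemma 2.** *Suppose that coordinate $i$ takes at least three values on a tile $Q$. Then it takes exactly three, and one of the following holds.*

*(α) The values can be named $a,b,c$ so that $c$ is not between $a$ and $b$, and interchanging the values $a$ and $b$ of coordinate $i$ preserves $Q$.*

*(β) $Q=S\times R$, where $S$ consists of three non-collinear points in two goods $i,j$, and $R\subset\mathbb Z^{I\setminus\{i,j\}}$.*

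**Proof.** Put $J=I\setminus\{i\}$. For each value $c$, consider the layer $Q_c=\{u\in\mathbb Z^J:(c,u)\in Q\}$. The hyperplanes orthogonal to differences of distinct points in a common layer divide $\mathbb R^J$ into open chambers. For $p$ in a chamber, let $u_c(p)$ be the unique maximizer of $p$ on $Q_c$. Let $S(p)$ be the set of the points $(c,u_c(p))$. Since all points of $Q$ are vertices, these sets cover $Q$.

*Each $S(p)$ is a triangle in a coordinate plane.* The set $S(p)$ is a face, because it is the set of maximizers of the separable function $x\mapsto p(x_J)-\max_{Q_{x_i}}p$. By (T1), the indicators of the layers extend to an affine map $\chi$. This map sends $S(p)$ to distinct unit vectors. Hence $S(p)$ is a simplex, and $\chi$ is injective on its affine hull.

Any two points of $S(p)$ therefore span an edge of $Q$. By (T2), any two of the $u_c(p)$ differ in at most one coordinate. So they all lie on one line parallel to a coordinate axis. It follows that there are exactly three layers, and that $S(p)$ spans a coordinate plane in the goods $i$ and $j(p)$, say.

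*Passing to an adjacent chamber.* Let $p,p'$ be separated by a single hyperplane $d^\perp$, with $p(d)<0<p'(d)$. Then

$$u_c(p')-u_c(p)=\ell_c\,d,\qquad \ell_c\ge0 .$$

All the positive $\ell_c$ are equal. Indeed, let $\ell_c>0$ and choose $k$ with $d_k\ne0$. The indicator of $\{x_k=u_c(p)_k\}$ is affine on $Q$, and it drops by $1$ along the step in layer $c$. It therefore drops by $\ell_{c'}/\ell_c$ along the step in any layer $c'$. This number must be $0$ or $1$.

If all three $\ell_c$ agree, $S(p')$ is a translate of $S(p)$. Otherwise, name the layers so that $\ell_a=\ell_b\ne\ell_c$. One of these numbers is zero, so the two triangles are distinct and share a vertex. If $j(p)=j(p')$, they lie in one plane and have the same image under $\chi$. This contradicts injectivity, so $j(p)\ne j(p')$.

The vector $u_a-u_b$ is the same at $p$ and $p'$, and it is parallel to two different axes. Hence it is zero. Thus both triangles have a side parallel to $e_i$, joining the layers $a$ and $b$.

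*Conclusion.* Any two chambers are connected by such steps, and a triangle has at most one side parallel to $e_i$. Suppose that some $S(p)$ has such a side, between layers $a$ and $b$. Then all of them do, so $Q_a=Q_b$. The other two sides are $(c-a,w)$ and $(c-b,w)$ with $w\ne0$. Both are intolerant, so $c-a$ and $c-b$ have the same sign. This is (α).

Otherwise, $Q$ is a union of translates of one triangle $S$, on which both $x_i$ and $x_j$ take three values. Neither coordinate takes more than three values on $Q$, by the first step applied to $i$ and to $j$. So the translations leave both coordinates unchanged. This is (β). □

A *Boolean polymatroid*, or generalized matroid, is a polymatroid with vertices in $\{0,1\}^E$. We identify it with its vertex set. It is the projection to $E$ of the family of bases of a matroid on a larger set [17].

A matroid is the direct sum of its connected components, and any two elements of a component form the symmetric difference of two bases [15]. Separating the components contained in $E$ from the others, we can write every Boolean polymatroid as

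$$G=G_0\times G_1\times\dots\times G_r.\tag{2}$$

Here each unit vector of the ground set of $G_0$ is a difference of two points of $G_0$. For $s\ge1$, $G_s$ is the family of bases of a connected matroid. In that case each $e_k-e_l$, with $k,l$ in its ground set, is a difference of two points of $G_s$.

Two integer polytopes are *lattice isomorphic* if an affine bijection between their affine hulls matches both the polytopes and the integer points of the hulls.

**Theorem 1.** *Let $Q$ be a tile. Suppose that, for each coordinate plane $\Pi$, the set $Q\cap\Pi$ contains all integer points of its convex hull. Then, up to translation, $Q$ is a product, over disjoint groups of goods, of sets of the following kinds:*

*(a) a Boolean polymatroid;*

*(b) the vectors $\sum_{j\in B}v_je_j$, where $B$ runs over the bases of a connected matroid and the $v_j$ are pairwise coprime positive integers;*

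*(c) the image of the bases of a connected matroid under the linear map sending two elements to $ke_i$ and $(k+1)e_i$, where $k\ge1$ is an integer, and the others to unit vectors of distinct further goods;*

*(d) the vertices of a lattice triangle of area $1/2$ in two goods.*

*Moreover, $\operatorname{co}Q$ is lattice isomorphic to a Boolean polymatroid.*

**Proof.** All points of $Q$ are vertices. So the hypothesis gives the following property:

(∗) A segment or triangle with vertices in $Q$ that lies in a coordinate plane contains no other integer point.

Split off triangles by Lemma 2(β) as long as possible. By (∗) and Pick's formula, they are of kind (d). Each is lattice isomorphic to the Boolean polymatroid $\{0,e_1,e_2\}$. Let $R$ be the remaining tile, with its constant coordinates omitted. Each good either takes two values on $R$ or satisfies (α).

*Boolean coordinates.* To a good $j$ with values $a<b$ we attach the coordinate $\xi_j=\mathbf 1[x_j=b]$, with weight $v_j=b-a$. To a good $i$ satisfying (α) we attach two *twin* coordinates, with weights $|a-c|$ and $|b-c|$:

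$$(\xi_{i'},\xi_{i''})=\begin{cases}(\mathbf 1[x_i=a],\ \mathbf 1[x_i=b])&\text{if }c<a,b,\\ (\mathbf 1[x_i\ne a],\ \mathbf 1[x_i\ne b])&\text{if }c>a,b.\end{cases}$$

Let the linear map $A$ send the unit vector of each new coordinate to its weight times the unit vector of its good. On $R$ we have $x=x^0+A\xi(x)$ for a constant integer vector $x^0$. By (T1), $\xi$ is affine. Hence $\xi$ is an affine isomorphism of $R$ onto $G=\xi(R)$, and $A$ is injective on the span of $G-G$.

Consider an edge of $R$ joining the values $a$ and $b$ of a good $i$ as in (α). It is an edge of the prism $\{a,b\}\times R_a$, so it is parallel to $e_i$. Its image is $\pm(e_{i'}-e_{i''})$. Along any other edge, each good that changes alters exactly one of its Boolean coordinates, in the same direction. By (T2), the image is again a root. Thus $G$ is a Boolean polymatroid, and we decompose it as in (2).

*Position of the twins.* Two points of $G$ differ by $e_{i'}-e_{i''}$, and the coordinate sum is constant on each $G_s$ with $s\ge1$. So twins belong to the same factor, and different factors involve disjoint sets of goods.

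The factor $G_0$ has full dimension, and each other factor has codimension one. By the injectivity of $A$, $G_0$ contains no twins, and each other factor contains at most one pair.

*The lattices.* In each $G_s$, the differences of points generate all integer vectors in their span. We show that the same holds in $AG_s$. This makes $A$ a lattice isomorphism on each factor and completes the proof.

In $AG_0$, each $v_je_j$ is a difference of two points. By (∗), $v_j=1$. This is kind (a).

Let $s\ge1$, and suppose that $G_s$ has no twins. Each $v_je_j-v_le_l$ is a difference of two points of $AG_s$, so by (∗) the weights are pairwise coprime. An integer vector $w$ in the span satisfies $\sum_jw_j/v_j=0$. This forces $v_j\mid w_j$ for every $j$, so $w$ is an integer combination of those differences. This is kind (b).

Finally, suppose that $G_s$ contains twins $i',i''$. Since $\xi_{i'}+\xi_{i''}$ is not constant, it has other elements as well. For any such element $j$, take two points of $G$ differing by $e_{i'}-e_j$. The corresponding points of $R$ have $x_i=a$ and $x_i=c$. Replacing $a$ by $b$ gives a third point of $R$.

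These points form a triangle of area $|a-b|v_j/2$ in the goods $i,j$. By (∗) and Pick's formula, $|a-b|=v_j=1$. So the twins have consecutive weights, and the differences generate $e_i$ and every $e_j$. This is kind (c). □

The tiles $\{2e_1,3e_2,5e_3\}$, $\{ke_1,(k+1)e_1,e_2,\dots,e_n\}$ and $\{(0,2),(2,1),(3,0)\}$ illustrate kinds (b), (c) and (d).

## 4. Parquets of bGS-functions and equilibria

**Proposition 2.** *For every bGS-function $f$ there is a separable concave function $\varphi$ such that each affinity area of $f+\varphi$ is a tile and lies in an affinity area of $f$.*

**Proof.** Translate $\operatorname{dom}f$ into the non-negative orthant. List the functions $-\max(x_i,0)^r$, for $i\in I$ and $2\le r\le n+1$, as $g_1,\dots,g_{n^2}$. Put $\varphi=\sum_t\varepsilon^tg_t$.

A *circuit* is a minimal affinely dependent subset of $\operatorname{dom}f$. It has at most $n+2$ points and carries a primitive integer affine dependence $\mu$, unique up to sign. Write $\mu(h)=\sum_x\mu_xh(x)$. Choose $\varepsilon>0$ so small that, for every circuit, $\mu(f+\varphi)$ has the sign of the first non-zero term, if any, of
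$$\mu(f),\ \mu(g_1),\ \mu(g_2),\ \dots$$

Let $Q$ be an affinity area of $f+\varphi$. A circuit in $Q$ has $\mu(f+\varphi)=0$, so $\mu$ annihilates $x_i^r$ for all $i$ and $0\le r\le n+1$. By polynomial interpolation on at most $n+2$ values, it annihilates every separable function. Circuits span all affine dependences, so (T1) holds.

In particular, an edge of $Q$ contains just two points of $Q$. They form an affinity area, and hence a link, of $f+\varphi$. Proposition 1 gives (T2).

For the last assertion, we may assume that $Q$ is a maximal affinity area. It then contains an affine basis $B$ of $\operatorname{dom}f$. Let $\ell$ be an affine function agreeing with $f$ on $B$. For $x\in\operatorname{dom}f\setminus B$, take the circuit in $B\cup\{x\}$, with $\mu_x>0$. Then $\mu(f+\varphi)\le0$, with equality if $x\in Q$. The same therefore holds for $\mu(f)=\mu_x(f(x)-\ell(x))$. Thus $f\le\ell$, with equality on $Q$. □

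**Remark.** Suppose that $f$ is integer-valued and $\operatorname{dom}f\subset[0,U]^I$, with $U\ge1$ an integer. Cramer's rule gives $|\mu(g_t)|\le K:=(n+2)!\,U^{2n+2}$. We may then take $\varepsilon=1/(K+1)$.

We also need a standard consequence of the polymatroid intersection theorem.

**Lemma 3.** *Let $P$ be lattice isomorphic to a Boolean polymatroid, let $m\ge1$ be an integer, and let $z\in mP$ be an integer point. Then $P\cap(z-(m-1)P)$ is a non-empty integer polytope, and $z$ is a sum of $m$ vertices of $P$.*

**Proof.** The assertions are invariant under lattice isomorphisms, so let $P$ be a Boolean polymatroid. The intersection contains $z/m$. It is integer, as is any intersection of two integer generalized polymatroids [6]. Subtract one of its vertices from $z$ and use induction on $m$. □

Consider $m$ consumers who have the same utility $f$, quasi-linear in money. An *equilibrium* for the supply $z$ consists of a price $p$ and bundles $x^1,\dots,x^m\in D_f(p)$ with sum $z$. The aggregate utility is the convolution power

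$$f^{*m}(z)=\max\{f(x^1)+\dots+f(x^m):\ x^1+\dots+x^m=z\}.$$

**Theorem 2.** *Let $f$ be a bGS-function with finite domain. The following assertions are equivalent:*

1. *every two-good section of $f$ is pseudo-concave;*
2. *$f$ is pseudo-concave;*
3. *the parquet of $f$ can be refined into polytopes, each lattice isomorphic to a Boolean polymatroid and each having its vertices in one affinity area of $f$;*
4. *for every $m\ge1$ and every integer $z\in m\operatorname{co}(\operatorname{dom}f)$, the economy of $m$ consumers with utility $f$ and supply $z$ has an equilibrium;*
5. *$f^{*m}$ is pseudo-concave for every $m\ge1$.*

**Proof.** 1 ⇒ 3. Take $\varphi$ from Proposition 2, a tile $Q=D_{f+\varphi}(p)$, and a coordinate plane $\Pi$ meeting $Q$. The section of $f+\varphi-p$ by $\Pi$ is pseudo-concave, and its set of maximizers is $Q\cap\Pi$. This set therefore contains all integer points of its convex hull. By Theorem 1, the parquet of $f+\varphi$ is the required refinement.

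3 ⇒ 4. Apply Lemma 3 to a polytope of the refinement that contains $z/m$.

4 ⇒ 5. Concavity gives $f^{*m}(z)\le m\,(\operatorname{co}f)(z/m)$. Whenever the right side is finite, an equilibrium allocation attains it.

The implications 5 ⇒ 2 ⇒ 1 are immediate. □

The bundles in this proof come from a single tile. Lemma 2 thus gives the following.

**Corollary 1.** *For a pseudo-concave bGS-function, the equilibrium in Theorem 2 can be chosen so that each good is allocated in at most three different quantities.*

Three quantities may be necessary. Take $f=0$ on the domain $\{(0,1),(1,0),(2,0)\}$, with $m=3$ and $z=(3,1)$.

The assumption of identical utilities cannot be dropped. The two functions of [3, Example 5], restricted to $[0,2]^2$, are pseudo-concave, and they are bGS by Example 1. Their convolution is not pseudo-concave. The next two examples show that bGS cannot be weakened to GS.

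**Example 4.** Take $v=(2,3,5)$ in Example 3. The lower cell is a well-known non-normal simplex (cf. [2]). Its only integer points on $H$ are $2e_1$, $3e_2$ and $5e_3$. Hence $u_v$ is a pseudo-concave GS-function.

Let $m=2$ and $z=(1,2,4)$, so that $\sum_iz_i/v_i=59/30$. The point $z/2$ is interior to the simplex, so both equilibrium bundles would lie in the simplex. Their values of $\sum_ix_i/v_i$ are multiples of $1/30$, so one of them would lie on $H$. But none of those three points is at most $z$. There is no equilibrium.

**Example 5.** Consider the non-negative integer solutions of $x_1+2x_2+3x_3=6$, as in [3, Example 6], and delete $(1,1,1)$. Let $f=0$ on the six remaining points, which all lie on the boundary of the triangle.

The condition of Lemma 1 holds: from a point with $x_i>0$, move along a side to a vertex with $x_i=0$. Each coordinate plane through $(1,1,1)$ contains at most one of the six points. So $f$ is a GS-function with pseudo-concave two-good sections, yet it is not pseudo-concave.

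## 5. Two-good improvements

For $x\in\operatorname{dom}f$, let $\delta(x)\ge0$ be the largest gain $f(y)-f(x)$ over bundles $y$ that differ from $x$ in at most two goods.

**Theorem 3.** *If $f$ is a bGS-function with finite domain, then for every $x\in\operatorname{dom}f$,*
$$\max f-f(x)\le\lfloor n^2/4\rfloor\,\delta(x).$$
*The constant is best possible for each $n\ge2$.*

**Proof.** Let $y$ maximize $f$, and put $A=\{i:y_i>x_i\}$ and $B=\{j:y_j<x_j\}$. The conjugate $\inf_z\{p(z)-h(z)\}$ of a GS-function $h$ is supermodular in $p$ [3, Proposition 4 and Theorem 1]. Hence

$$W(p)=\max_{z\in[x,y]}\{f(z)-f(x)-p(z-x)\}$$

is submodular. It is also non-negative. So both $W(p\wedge q)$ and $W(p\vee q)$ are at most $W(p)+W(q)$.

For $S\subset A$ and $T\subset B$, let $p^{S,T}$ equal $M$ on $A\setminus S$, $-M$ on $B\setminus T$, and $0$ elsewhere. For large $M$, the number $\gamma(S,T)=W(p^{S,T})$ is the largest gain in $[x,y]$ obtained by changing only goods in $S\cup T$. We have

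$$p^{S,T}\wedge p^{S',T}=p^{S\cup S',T},\qquad p^{S,T}\vee p^{S,T'}=p^{S,T\cup T'}.$$

Thus $\gamma$ is subadditive in each argument. If $A$ and $B$ are non-empty, then

$$f(y)-f(x)=\gamma(A,B)\le\sum_{i\in A,\,j\in B}\gamma(\{i\},\{j\})\le|A||B|\,\delta(x).$$

If one of them is empty, split the other into at most $\lceil n/2\rceil\le\lfloor n^2/4\rfloor$ sets of size at most two.

For sharpness, divide $I$ into two parts $A,B$ as equally as possible. Take $f(z)=\sum_{i\in A}z_i$ on the integer points of the polymatroid $\sum_{i\in A,j\in B}\operatorname{co}\{0,e_i-e_j\}$. This is a PM-function, hence bGS [3, Theorem 3]. It has $f(0)=0$, $\delta(0)=1$ and $\max f=|A||B|$. □

Under GS alone, no bounded number of goods suffices. In Example 3, lower $p_0$ by $1/(4k)$. The only bundle better than $(0,1,\dots,1)$ is then $e_0$, which differs from it in every good.

We now turn Theorem 3 into an algorithm by the usual geometric-improvement argument (compare [9]).

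**Theorem 4.** *Let $f$ be an integer-valued pseudo-concave bGS-function with domain $\{0,\dots,U\}^I$, where $U\ge1$. Suppose that $|f|\le V$ on this domain and that $f$ is given by a value oracle.*

*(a) A maximizer of $f$ can be found with $O(n^4\log(U+1)\log(V+2))$ evaluations, in time polynomial in $n$, $\log(U+1)$ and $\log(V+2)$. Hence a demanded bundle at any rational price can be found in polynomial time.*

*(b) Given $m$ in binary and an integer supply $z\in[0,mU]^I$, an equilibrium for $m$ consumers with utility $f$ can be found in polynomial time. The allocation is given as a list of bundles with multiplicities.*

**Proof.** (a) We use the planar case of a theorem of Veselov, Gribanov, Zolotykh and Chirkov [19, Theorem 1]. Let $h$ be a function on the integer points of a disc of radius $\rho$. Suppose that $h(z)\ge h(y)$ whenever
$$z\in y+\operatorname{cone}\{y-x:h(x)\le h(y)\}.$$
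Then $h$ can be minimized with $O(\log\rho)$ comparisons, in time polynomial in $\log\rho$. Restrictions of convex functions satisfy this condition.

Given a two-good section of $f$, put $h=-f$ on its square domain. Outside the square, let $h$ be $V$ plus the $\ell_1$-distance to the square. For $y$ in the square, the condition follows from pseudo-concavity. For $y$ outside, it follows from convexity of the distance. So a best two-good change can be found with $O(n^2\log(U+1))$ evaluations.

Start at $0$ and repeat such changes. The gap $\max f-f(x)$ is an integer, initially at most $2V$. By Theorem 3, each step multiplies it by at most $1-4/n^2$. It vanishes after $O(n^2\log(V+2))$ steps. For a rational price $p$, apply this to an integer-valued positive multiple of $f-p$.

(b) We use the polynomial equivalence of separation and optimization for rational polyhedra of polynomial facet complexity [8, Chapter 6]. It also allows us to find a vertex of such a polytope, and to express a given point of it as a convex combination of at most $n+1$ vertices.

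Take $\varphi$ as in the Remark after Proposition 2. Its values have polynomial length, so (a) applies to a multiple of $f+\varphi$. Put $w=z/m$. For $h=f$ and for $h=f+\varphi$, solve

$$\min\{p(w)+u:\ u\ge h(x)-p(x)\text{ for all }x\in\operatorname{dom}f\}.$$

Separation for this program is a demand computation. Let $p$ and $q$ be the respective optimal prices. By duality, $w$ lies in $\operatorname{co}D_f(p)$ and in the hull $P$ of the tile $Q=D_{f+\varphi}(q)$. We can optimize linear functions over $P$ by computing demand for $f+\varphi$ at small rational perturbations of $q$, of polynomial length.

Write $w=\sum_k\lambda_kx^k$ as a convex combination of at most $n+1$ points of $Q$. Give $x^k$ to $\lfloor m\lambda_k\rfloor$ consumers. There remain $m'\le n$ consumers and an integer supply $z'\in m'P$.

While $m'\geq1$, find a vertex of $P\cap(z'-(m'-1)P)$ and give it to one consumer. As in the proof of Theorem 2, $P$ is lattice isomorphic to a Boolean polymatroid, so this vertex belongs to $Q$ by Lemma 3.

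All the bundles lie in one affinity area of $f$. Their total utility is therefore
$$m\,(\operatorname{co}f)(w)=p(z)+m\max(f-p).$$
Hence each of them is demanded at $p$. □
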